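\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\inn}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Diffusion Limit for State-dependent Limited Processor Sharing Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta and Zhang showed that the workload of a state-dependent limited processor sharing queue converges in heavy traffic to a reflected Brownian motion with state-dependent drift, and that the number of jobs converges to a piecewise linear function of it. Their proof rests on the theory of a measure-valued fluid model. We give a short, self-contained proof. After a time change, one identity expresses the workload through the past of the number of jobs, and a Liouville property of this identity forces state space collapse. We assume i.i.d.\ non-lattice job sizes of finite variance, a functional central limit theorem for the arrivals, uniformly converging drift functions, and an asymptotically collapsed initial state.

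The argument also gives convergence of steady states, for renewal arrivals of finite variance under a stability condition. It extends to workload-dependent concurrency limits that are bounded, continuous and enforced without preemption.
\end{abstract}

\section{Introduction}

Picture a database server that runs several transactions at once. Running more of them lets short transactions pass long ones, but it also changes the total speed of the machine. The operator therefore caps the number in service and keeps the rest in a first-come-first-served buffer. This is the \emph{state-dependent limited processor sharing} (Sd-LPS) queue. Gupta and Zhang \cite{GZ} choose the cap with the help of a heavy-traffic limit theorem for the workload and the number of jobs. It is Theorem~1 of their 2014 arXiv version, whose numbering we follow.

The hard part of that theorem is \emph{state space collapse} (SSC): asymptotically, the workload determines the number of jobs. Even the workload limit needs SSC, because the speed depends on the number in service. In \cite{GZ} it is obtained by adapting the long program of Zhang, Dai and Zwart \cite{ZDZ09,ZDZ11}. One constructs a measure-valued fluid model and proves that its solutions approach equilibrium uniformly. One then proves precompactness of shifted measure-valued processes, identifies their limits, and transfers the result to the diffusion scale.

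\subsection*{Contributions}
\begin{enumerate}
\item We prove the limit theorem and SSC under the standing assumptions (A1)--(A4) below, without a fluid model and without any result of \cite{GZ,ZDZ09,ZDZ11}. The proof of SSC follows one real-valued function. It has three ingredients: an identity for the workload, a law of large numbers, and a Liouville lemma.
\item We use only two moments of the job sizes. The argument of \cite{ZDZ11}, to which \cite{GZ} defers, assumes more than four.
\item Short additions give two further results. One is the convergence of steady states \cite[Theorem~2]{GZ}, for renewal arrivals of finite variance and a stable drift. The other is \cite[Conjecture~1]{GZ} on dynamic concurrency limits, for bounded continuous policies enforced without preemption.
\end{enumerate}

\subsection*{Related work on heavy-traffic analysis of processor sharing}
The route from fluid models to SSC is due to Bramson \cite{Bramson}. Gromoll \cite{Gromoll} followed it for processor sharing, using work of Puha and Williams \cite{PW}. The closest work to ours is \cite{ZDZ11}, which treats a concurrency limit at constant speed. Unlike \cite{GZ} and the present paper, it lets the job size distribution vary along the sequence. Zhang and Zwart \cite{ZZ} treat the steady state of that model. Lambert, Simatos and Zwart \cite{LSZ} need only two moments, for Poisson arrivals and no concurrency limit; their method is excursion theory.

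\subsection*{Related work on the tools}
Measuring time by attained service is a classical device; see \cite{PW,LSZ} and their references. Equation \eqref{eq:renewal} below is a two-sided version of the convolution equation behind the fluid model of \cite{ZDZ09}. We keep Bramson's idea of magnifying the process around a given time. Taking limits of translates and applying the Choquet--Deny theorem is the plan of Feller's proof of the renewal theorem \cite[Chapter XI]{Feller}. Our contribution is to work with the workload identity alone, and to observe that the number in service is superharmonic in the limit (Lemma~\ref{lem:liouville}).

Lemma~\ref{lem:unique} is a standard combination of comparison and Girsanov's theorem. For the steady state we use the tightness scheme of Gamarnik and Zeevi \cite{GamZ}, and a test function corrected by the residual interarrival time, in the spirit of \cite{BDM}.

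\subsection*{Outline}
Section~\ref{sec:model} gives the model and the assumptions. Sections~\ref{sec:static} and~\ref{sec:dynamic} state the results for static and dynamic concurrency levels, and Section~\ref{sec:end} concludes. Appendices~\ref{app:aux} and~\ref{app:main} contain the whole proof of the main theorem. Appendix~\ref{app:more} proves the two further results.

\section{Model and Diffusion Scaling}\label{sec:model}

\subsection{Stochastic model and notation}
With $n\ge1$ jobs in service, each of them is served at rate $\mu(n)/n$. We set $\mu(0)=\mu(1)$, which has no effect on the system. Of the $X(t)$ jobs present, $Z(t)$ are in service, as many as the concurrency limit allows, and $Q(t)=X(t)-Z(t)$ wait. Jobs enter service in order of arrival and are never preempted. Paths are right-continuous.

Let $\Lambda(t)$ count the arrivals in $(0,t]$. The jobs initially waiting are numbered $-Q(0)+1,\dots,0$, and later arrivals $1,2,\dots$. Job $i$ has size $v_i$, where $(v_i)_{i\in\mathbb Z}$ is i.i.d.\ with law $\nu$ and distribution function $G$. The measures $\cQ(t)$ and $\cZ(t)$ put unit mass at the remaining size of each job in the buffer and in service, respectively. The workload is $W=\inn{\chi}{\cQ+\cZ}$, where $\chi(s)=s$ and brackets denote integration. The initial state, $\Lambda$ and $(v_i)_{i\ge1}$ are independent.

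Let $m$ and $m^2c_s^2$ be the mean and variance of $\nu$, and put $\bar G=1-G$. The equilibrium law $\nu_e$ has density $\bar G/m$, tail $\bar G_e$ and mean $m_e=m(1+c_s^2)/2$. For bounded $f$ on $\R$ we write
\[
f*\nu(u)=\int f(u-s)\,\nu(ds),\qquad f*\bar G(u)=\int_0^\infty f(u-s)\bar G(s)\,ds,
\]
and likewise for $\nu_e$ and $\bar G_e$. For $K,w\ge0$ define
\[
\Delta_K(w)=\frac{w\wedge Km_e}{m_e}+\frac{(w-Km_e)^+}{m},\qquad
\Delta_{K,\nu}w=\Big((\Delta_K(w)-K)^+\nu,\ (\Delta_K(w)\wedge K)\,\nu_e\Big).
\]

\subsection{Asymptotic regime}
Fix a positive integer $K$. The $r$th system has concurrency limit $rK$ and speeds $\mu^{(r)}(\cdot)$. We suppress the index $r$ on processes. A hat denotes diffusion scaling: $\hat X(t)=X(r^2t)/r$, and likewise for $Z,Q,W,\cZ,\cQ$. The assumptions are as follows.
\begin{enumerate}
\item[(A1)] The law $\nu$ has finite variance, $G(0)=0$, and $\nu$ is non-lattice, that is, not carried by $d\mathbb Z$ for any $d>0$. Every continuous $G$ of finite variance qualifies.
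\item[(A2)] $\hat\Lambda(t):=(\Lambda(r^2t)-\lambda r^2t)/r$ converges in law to a driftless Brownian motion $M_a$ of variance $\lambda c_a^2$, where $\lambda>0$.
\item[(A3)] $\theta^{(r)}(x):=r(\mu^{(r)}(\lceil rx\rceil)-\lambda m)$ converges uniformly on $[0,K]$ to a continuous function $\theta$.
\item[(A4)] $(\hat\cQ(0),\hat\cZ(0),\hat W(0))\Rightarrow(\Delta_{K,\nu}w^*,w^*)$ for a finite random variable $w^*\ge0$.
\end{enumerate}

\begin{remark}
These conditions cover the setting of \cite{GZ}. The convergence of a moment of order $1+p$ assumed there gives uniform integrability, and hence the convergence of $\hat W(0)$. The two coefficients in their display (21) are transposed; we use the map of their Appendix~B. We normalize $M_a$ as their formula for the limiting variance requires.

We read their uniform convergence of $\theta^{(r)}$ on compact sets as extending to $0$, as their proof does. Convergence on compact subsets of $(0,\infty)$ alone would not suffice. Take Poisson arrivals, exponential sizes and an empty start, and let $\mu^{(r)}(n)$ be $2\lambda m$ for $n\le\sqrt r$ and $\lambda m+1/r$ otherwise. Each of the $O(r^2)$ busy periods exceeds $\sqrt r$ jobs with probability $O(2^{-\sqrt r})$, so $\hat X\Rightarrow0$.
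\end{remark}

\section{Diffusion approximation under a static concurrency level}\label{sec:static}

\subsection{Diffusion analysis}
Let $\mathbf d$ be the Prokhorov metric on pairs of finite measures. The following statement contains Proposition~1 and Theorem~3 of \cite{GZ}.

\begin{proposition}[State space collapse]\label{prop:ssc}
Under (A1)--(A4), for every $T>0$,
\[
\sup_{t\le T}\big|\hat X(t)-\Delta_K(\hat W(t))\big|\Rightarrow0,\qquad
\sup_{t\le T}\mathbf d\big[(\hat\cQ(t),\hat\cZ(t)),\Delta_{K,\nu}\hat W(t)\big]\Rightarrow0 .
\]
\end{proposition}

Let $\Gamma f(t)=f(t)+\sup_{s\le t}(-f(s))^+$ be the reflection map, which is Lipschitz in the supremum norm on each $[0,T]$. Let $M$ be a driftless Brownian motion, independent of $w^*$, of variance $\sigma^2=\lambda m^2(c_a^2+c_s^2)>0$. The reflected Brownian motion (RBM) with initial value $w^*$, drift $b$ and variance $\sigma^2$ is the solution of
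\begin{equation}\label{eq:rbm}
W^*=\Gamma\Big(w^*+M+\int_0^\cdot b(W^*(s))\,ds\Big).
\end{equation}

\begin{theorem}[Diffusion limit]\label{thm:main}
Under (A1)--(A4), $(\hat W,\hat X)\Rightarrow(W^*,\Delta_K(W^*))$ in the Skorokhod space $D([0,\infty),\R^2)$, where $W^*$ is the RBM \eqref{eq:rbm} with drift $b(w)=-\theta(\Delta_K(w)\wedge K)$.
\end{theorem}

Here is the idea. Measure time by the service that a single job receives, and let $z$ and $q$ be $\hat Z$ and $\hat Q$ in this clock. Jobs then arrive at a rate proportional to $z$, and counting the remaining work in layers gives
\[
\hat W\approx z*\bar G_e+q*\bar G .
\]
A bounded stretch of the new clock lasts only $O(1/r)$ in diffusion time, so the left side is nearly constant. The Liouville lemma says that the right side is constant only if $z$ and $q$ are.

\subsection{Steady state}
The arrivals that find the system empty are regeneration points when $\Lambda$ is a renewal process. If the cycles have finite mean, the system has a stationary version. By the \emph{steady state} we mean its marginal law, which is also the long-run time-average law \cite[Chapter VI]{Asmussen}.

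\begin{theorem}[Convergence of steady states]\label{thm:steady}
Assume (A1), (A3) and $\theta(K)>0$. Let $\Lambda$ be a renewal process whose interarrival times have mean $1/\lambda$ and finite variance $c_a^2/\lambda^2$. Then the steady state exists for large $r$, and
\[
(\hat W(\infty),\hat X(\infty))\Rightarrow\big(W^*(\infty),\Delta_K(W^*(\infty))\big).
\]
Here $W^*(\infty)$ has density proportional to $p(w)=\exp\big(2\sigma^{-2}\int_0^wb\big)$, with $b$ as in Theorem~\ref{thm:main}.
\end{theorem}

\section{Diffusion approximation under a dynamic concurrency level}\label{sec:dynamic}
Let $k:[0,\infty)\to[0,\infty)$ be bounded and continuous. In the $r$th system, now admit the first waiting job whenever $Z\le rk(W/r)$. Thus the limit is $\lfloor rk(W/r)\rfloor+1$, and it is enforced without preemption. We suppose that no admission is due at time $0$. Put $\Delta_k(w)=\Delta_{k(w)}(w)$.

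\begin{theorem}[Diffusion limit under a dynamic policy]\label{thm:dynamic}
Assume (A1), (A2), (A3) on every bounded interval $[0,L]$, and (A4) with $K=k(w^*)$. Then $(\hat W,\hat X)\Rightarrow(W^*,\Delta_k(W^*))$, where $W^*$ is the RBM \eqref{eq:rbm} with drift $b(w)=-\theta(\Delta_k(w)\wedge k(w))$.
\end{theorem}

\section{Concluding Remarks}\label{sec:end}
Although the state of the Sd-LPS queue is a pair of measures, its collapse can be read from one scalar identity. The proof uses compactness and gives no rate of convergence. We have not treated lattice job sizes, or the unbounded policies that the conjecture in \cite{GZ} also allows.

\begin{thebibliography}{99}
\bibitem{Asmussen} S. Asmussen. \emph{Applied Probability and Queues}, 2nd ed. Springer, 2003.
\bibitem{Bramson} M. Bramson. State space collapse with application to heavy traffic limits for multiclass queueing networks. \emph{Queueing Syst.} 30:89--148, 1998.
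\bibitem{BDM} A. Braverman, J. G. Dai and M. Miyazawa. Heavy traffic approximation for the stationary distribution of a generalized Jackson network: the BAR approach. \emph{Stoch. Syst.} 7:143--196, 2017.
\bibitem{Feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.
\bibitem{GamZ} D. Gamarnik and A. Zeevi. Validity of heavy traffic steady-state approximations in generalized Jackson networks. \emph{Ann. Appl. Probab.} 16:56--90, 2006.
\bibitem{Gromoll} H. C. Gromoll. Diffusion approximation for a processor sharing queue in heavy traffic. \emph{Ann. Appl. Probab.} 14:555--611, 2004.
\bibitem{GZ} V. Gupta and J. Zhang. Approximations and optimal control for state-dependent limited processor sharing queues. arXiv:1409.0153, 2014; \emph{Stoch. Syst.} 12:205--225, 2022.
\bibitem{LSZ} A. Lambert, F. Simatos and B. Zwart. Scaling limits via excursion theory: interplay between Crump--Mode--Jagers branching processes and processor-sharing queues. \emph{Ann. Appl. Probab.} 23:2357--2381, 2013.
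\bibitem{PW} A. L. Puha and R. J. Williams. Invariant states and rates of convergence for a critical fluid model of a processor sharing queue. \emph{Ann. Appl. Probab.} 14:517--554, 2004.
\bibitem{ZDZ09} J. Zhang, J. G. Dai and B. Zwart. Law of large number limits of limited processor-sharing queues. \emph{Math. Oper. Res.} 34:937--970, 2009.
\bibitem{ZDZ11} J. Zhang, J. G. Dai and B. Zwart. Diffusion limits of limited processor sharing queues. \emph{Ann. Appl. Probab.} 21:745--799, 2011.
\bibitem{ZZ} J. Zhang and B. Zwart. Steady state approximations of limited processor sharing queues in heavy traffic. \emph{Queueing Syst.} 60:227--246, 2008.
\end{thebibliography}

\appendix

\section{Auxiliary Results}\label{app:aux}

\begin{lemma}[Uniform law of large numbers]\label{lem:lln}
Let $(v_i)_{i\in\mathbb Z}$ be i.i.d.\ and nonnegative, with finite variance and tail $\bar G$. Fix $C\ge1$. Let $D_r(s)$ be the maximum of
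\[
\big|\#\{i\in I:v_i>s\}-|I|\,\bar G(s)\big|
\]
over all intervals of integers $I\subset[-Cr^2,Cr^2]$ with $|I|\le Cr(1+s)$. Then $r^{-1}\E\int_0^\infty D_r(s)\,ds\to0$.
\end{lemma}

\begin{proof}
For $s>r$ we use $\E D_r(s)\le6Cr^2\bar G(s)$ and $r\int_r^\infty\bar G\le\int_r^\infty s\bar G(s)\,ds\to0$.

For $s\le r$, put $\rho=r/(1+s)\ge\frac12$ and $\epsilon(s)=(1+s)^2\bar G(s)$. The function $\epsilon$ is bounded and tends to $0$ at infinity. There are $O(\rho)$ blocks of $n=2\lceil Cr(1+s)\rceil$ consecutive integers such that every $I$ lies in one of them. Since $n\bar G(s)=O(\rho\epsilon(s))$, the centered count over a block has fourth moment at most
\[
3(n\bar G(s))^2+n\bar G(s)=O(\rho^2\epsilon(s)).
\]
Apply Doob's $L^4$ inequality in each block and sum over the blocks. This gives $\E D_r(s)^4=O(\rho^3\epsilon(s))$. By Jensen's inequality and dominated convergence,
\[
\frac1r\int_0^r\E D_r(s)\,ds=O(1)\int_0^1y^{-3/4}\epsilon(ry)^{1/4}\,dy\to0.\qedhere
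\]
\end{proof}

The next proof uses the Choquet--Deny theorem \cite[Chapter XI]{Feller}: \emph{if $\nu$ is a non-lattice probability law, every bounded continuous $f$ on $\R$ with $f=f*\nu$ is constant.}

\begin{lemma}[Liouville property]\label{lem:liouville}
Assume (A1) and let $K\ge0$. Let $x:\R\to[0,\infty)$ be bounded and measurable, and put $z=x\wedge K$ and $q=(x-K)^+$. If
\begin{equation}\label{eq:const}
z*\bar G_e(u)+q*\bar G(u)=w\quad\text{for all }u\in\R,
\end{equation}
then $x=\Delta_K(w)$ almost everywhere.
\end{lemma}

\begin{proof}
The function $q*\bar G(u)=\int\nu(ds)\int_{u-s}^uq$ is a primitive of $q-q*\nu$. Likewise $z*\bar G_e$ is a primitive of $z-z*\nu_e$. Differentiating \eqref{eq:const} gives
\begin{equation}\label{eq:renewal}
z+q=z*\nu_e+q*\nu\quad\text{a.e.}
\end{equation}
Hence $z\ge z*\nu_e$ a.e. Indeed, this is trivial where $z=K$, and elsewhere $q=0$ and \eqref{eq:renewal} applies. Let $\ell=\operatorname{ess\,inf}z$.

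Suppose $\ell<K$, and put $h=z-\ell$. Iterating $h\ge h*\nu_e$ gives $h\ge h*\kappa\ge0$ a.e., where $\kappa=\sum_{n\ge1}2^{-n}\nu_e^{*n}$. The density of $\nu_e$ is positive near $0$, so that of $\kappa$ is positive on $(0,\infty)$. Choose points $u_n$ at which this inequality holds and $h(u_n)\to0$. Then $h(u_n-\cdot)\to0$ in $L^1(\kappa)$, and so a.e.\ on $(0,\infty)$ along a subsequence. Since $\ell<K$, this means that $x(u_n-s)\to\ell$ for a.e.\ $s>0$. Passing to the limit in \eqref{eq:const} at $u_n$ yields $w=\ell m_e$. Now \eqref{eq:const} reads $h*\bar G_e+q*\bar G\equiv0$. Thus $h=q=0$ a.e., and $x=w/m_e=\Delta_K(w)$ a.e.

Suppose $\ell=K$. Then $z=K$ a.e., and \eqref{eq:renewal} becomes $q=q*\nu$ a.e. By the Choquet--Deny theorem every mollification of $q$ is constant, so $q$ is a.e.\ constant. By \eqref{eq:const}, $Km_e+mq=w$, which again gives $x=\Delta_K(w)$ a.e.
\end{proof}

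For Lipschitz $\theta$, the last lemma is just Gronwall's inequality. We include its proof because (A3) asks only for continuity.

\begin{lemma}[Uniqueness of the RBM]\label{lem:unique}
Let $b$ be bounded and continuous. For almost every realization of $(w^*,M)$, equation \eqref{eq:rbm} has at most one continuous solution. The solution is adapted to $(w^*,M)$.
\end{lemma}

\begin{proof}
Choose locally Lipschitz $b_n^-<b<b_n^+$ within $1/n$ of $b$. Picard iteration gives adapted solutions $W_n^\pm$ for these drifts. Any solution $W^*$ satisfies $W^*\le W_n^+$. Otherwise the two agree at some time $s$, and $W^*>W_n^+\ge0$ on some interval $(s,s']$. There $W^*$ is not reflected, so $W^*(t)-W_n^+(t)\le\int_s^t[b(W^*)-b_n^+(W_n^+)]$. This is negative for $t$ near $s$, a contradiction. In the same way $W_n^-\le W^*$ and $W_n^-\le W_n^+$.

By Girsanov's theorem, the laws of $W_n^\pm$ on $[0,t]$ have relative entropy at most $2t/(n\sigma)^2$. Their total variation distance therefore tends to $0$, and $\E[e^{-W_n^-(t)}-e^{-W_n^+(t)}]\to0$. So almost surely $\sup_nW_n^-(t)=\inf_nW_n^+(t)$ for all rational $t$, and this determines $W^*$.
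\end{proof}

\section{State Space Collapse and the Diffusion Limit}\label{app:main}

\subsection{Reduction to one sample path}
Let $\hat V$ be the step function on $\R$ with $\hat V(0)=0$ that jumps by $(v_i-m)/r$ at $i/r^2$. The initial state, $\hat\Lambda$ and $\hat V$ determine the system. It suffices to show that every subsequence has a further one along which our conclusions hold.

By Donsker's theorem and Skorokhod's representation theorem, we may therefore assume that the convergence in (A4) is almost sure, and that $\hat\Lambda\to M_a$ and $\hat V\to M_s$ locally uniformly almost surely. Here $M_s$ is a two-sided Brownian motion of variance $m^2c_s^2$, and $w^*$, $M_a$ and $(M_s(t))_{t\ge0}$ are independent. Thinning the subsequence, we may also assume that $r^{-1}\int D_r\to0$ almost surely in Lemma~\ref{lem:lln}, for every integer $C$ and every sequence $((v_i-a)^+)_i$ with rational $a\ge0$.

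Fix a sample path with these properties. Below, $r$ is large, and $C$ denotes constants that may depend on the path and the time horizon but not on $r$.

Work arrives in amounts $v_i$ and drains at rate $\mu^{(r)}(Z)$ while $W>0$. Hence
\begin{equation}\label{eq:work}
\hat W=\Gamma\Big(\hat W(0)+\hat M-\int_0^\cdot\theta^{(r)}(\hat Z(s))\,ds\Big),\qquad
\hat M(t)=\hat V\big(\Lambda(r^2t)/r^2\big)+m\hat\Lambda(t),
\end{equation}
the reflection term being $r\mu^{(r)}(0)\int_0^t1_{\{\hat W(s)=0\}}ds$. Here $\hat M\to M:=M_s(\lambda\,\cdot)+mM_a$, which has variance $\sigma^2$. The integrals in \eqref{eq:work} are uniformly Lipschitz by (A3). By the Arzel\`a--Ascoli theorem, every subsequence has a further one along which
\[
\hat W\to W^\circ\quad\text{locally uniformly, with $W^\circ$ continuous.}
\]
We work along such a subsequence. The waiting jobs have consecutive indices in $[-Cr^2,Cr^2]$, and their total size is at most $W$. So $m\hat Q\le\hat W+2\sup_{[-C,C]}|\hat V|$, and $\hat X\le C$ on any bounded time interval.

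\subsection{Proof of Proposition~\ref{prop:ssc}}
For the first assertion it suffices to show that
\begin{equation}\label{eq:claim}
t_r\to t\quad\text{implies}\quad\hat X(t_r)\to\Delta_K(w),\quad\text{where }w=W^\circ(t).
\end{equation}
Indeed, this says that $\hat X\to\Delta_K(W^\circ)$ locally uniformly.

\medskip\noindent\textbf{Step 1: The service clock.}
A job in service receives work at the rate of the clock
\[
S_r(t')=\int_0^{r^2t'}\frac{\mu^{(r)}(Z(s))}{Z(s)\vee1}\,ds .
\]
This clock is continuous, strictly increasing and unbounded. Let $\tau_r$ be its inverse, extended by $\tau_r(u)=0$ for $u<0$. Define $x_r=\hat X\circ\tau_r$, $z_r=\hat Z\circ\tau_r$ and $q_r=\hat Q\circ\tau_r$ on $\R$. Since $\mu^{(r)}=\lambda m+O(1/r)$ uniformly,
\begin{equation}\label{eq:clock}
\lambda r\,\tau_r'(u)=z_r(u)/m+O(1/r)\quad\text{for a.e. }u>0.
\end{equation}
In particular, $\tau_r$ is Lipschitz with constant $C/r$.

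\medskip\noindent\textbf{Step 2: The workload identity.}
We claim that for any real sequence $u_r$ with $\tau_r(u_r)\to t$,
\begin{equation}\label{eq:key}
z_r*\bar G_e(u_r)+q_r*\bar G(u_r)\to w .
\end{equation}
The left side and $\tau_r$ are constant on $(-\infty,0]$, so we may assume $u_r\ge0$.

Let $I_r(s)$ be the set of jobs that have arrived by clock time $u_r$ and had not entered service by clock time $(u_r-s)^+$. The initial jobs count as having arrived. Since jobs enter in order, $I_r(s)$ is an interval of integers. Consider a job $i$ that has arrived by $u_r$ and enters service at clock time $\alpha_i>0$. It belongs to $I_r(s)$ exactly when $s>u_r-\alpha_i$. Its remaining size at $u_r$ is $(v_i-(u_r-\alpha_i)^+)^+$, which is the length of $\{s>0:i\in I_r(s),\ v_i>s\}$. Summing over jobs gives the exact identity
\begin{equation}\label{eq:layers}
\hat W(\tau_r(u_r))=\inn{(\chi-u_r)^+}{\hat\cZ(0)}+\frac1r\int_0^\infty\#\{i\in I_r(s):v_i>s\}\,ds .
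\end{equation}

The set $I_r(s)$ consists of the jobs waiting at clock time $(u_r-s)^+$ and those that arrived afterwards. By \eqref{eq:clock},
\[
\frac{|I_r(s)|}{r}=q_r(u_r-s)+\frac1m\int_0^{s\wedge u_r}z_r(u_r-y)\,dy+e_r(s),
\]
where $e_r(s)=\hat\Lambda(\tau_r(u_r))-\hat\Lambda(\tau_r(u_r-s))+O(s/r)$. We have $|e_r(s)|\le C(1+s)$, and $e_r(s)\to0$ for each $s$ because $M_a$ is continuous. In particular $|I_r(s)|\le Cr(1+s)$. So Lemma~\ref{lem:lln} lets us replace the count in \eqref{eq:layers} by $|I_r(s)|\bar G(s)$, with total error $o(1)$. As $(1+s)\bar G(s)$ is integrable, dominated convergence and Fubini's theorem turn the second term of \eqref{eq:layers} into
\[
q_r*\bar G(u_r)+\int_0^{u_r}z_r(u_r-y)\bar G_e(y)\,dy+o(1).
\]

For the first term we use (A4). It gives $\hat\cZ(0)\to z^*\nu_e$, where $z^*=\lim\hat Z(0)$. The first moments of $\hat\cQ(0)$ and $\hat\cZ(0)$ both converge to those of their limits, since first moments are lower semicontinuous and their sum does so. By Scheff\'e's lemma, the tail of $\hat\cZ(0)$ converges to $z^*\bar G_e$ in $L^1$. Therefore
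\begin{equation}\label{eq:initial}
\inn{(\chi-u_r)^+}{\hat\cZ(0)}=\hat Z(0)\int_{u_r}^\infty\bar G_e(y)\,dy+o(1).
\end{equation}
Since $z_r(u_r-y)=\hat Z(0)$ for $y\ge u_r$, the two terms add up to the left side of \eqref{eq:key} plus $o(1)$. As $\hat W(\tau_r(u_r))\to w$, this proves \eqref{eq:key}.

\medskip\noindent\textbf{Step 3: Passing to the limit.}
Now put $u_r=S_r(t_r)$. For each $u\in\R$ we have $\tau_r(u_r+u)\to t$. The number of jobs increases only through arrivals, so by \eqref{eq:clock} the function
\[
u\longmapsto x_r(u_r+u)-\hat\Lambda(\tau_r(u_r+u))-Cu
\]
is nonincreasing. Its middle term tends to a constant, since $\hat\Lambda(\tau_r(u_r+u))\to M_a(t)$. By Helly's selection theorem, every subsequence has a further one along which $x_r(u_r+u)\to x(u)$ for all $u\in\R$. The limit $x$ is bounded, and $x(u)-Cu$ is nonincreasing.

Recall that $z_r=x_r\wedge K$ and $q_r=x_r-z_r$. Apply \eqref{eq:key} at $u_r+u$. By dominated convergence, $x$ satisfies \eqref{eq:const}, so Lemma~\ref{lem:liouville} gives $x=\Delta_K(w)$ a.e. By the monotonicity of $x(u)-Cu$, this holds everywhere. Taking $u=0$ proves \eqref{eq:claim}.

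\medskip\noindent\textbf{Step 4: The measures.}
This step is not needed for Theorem~\ref{thm:main}. Write $\Delta_{K,\nu}w=(q\nu,z\nu_e)$, and let $a\ge0$ be rational. Repeat Step~2 with every size reduced by $a$, and use \eqref{eq:claim}:
\begin{align*}
\inn{(\chi-a)^+}{\hat\cQ(t_r)+\hat\cZ(t_r)}
&=\int_0^\infty\big[z_r(u_r-s)\bar G_e(s+a)+q_r(u_r-s)\bar G(s+a)\big]ds+o(1)\\
&\to\inn{(\chi-a)^+}{q\nu+z\nu_e}.
\end{align*}
Lemma~\ref{lem:lln}, applied to the buffer $I_r(0)$, gives $\inn{(\chi-a)^+}{\hat\cQ(t_r)}\to\inn{(\chi-a)^+}{q\nu}$. The total masses converge by \eqref{eq:claim}. The span of $1$ and the functions $(\chi-a)^+$ contains all compactly supported polygonal functions with rational breakpoints. Hence $(\hat\cQ(t_r),\hat\cZ(t_r))\to\Delta_{K,\nu}w$ whenever $t_r\to t$, which gives the second assertion.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
By \eqref{eq:claim} and (A3), $\theta^{(r)}(\hat Z(s))\to-b(W^\circ(s))$ boundedly. Letting $r\to\infty$ in \eqref{eq:work} shows that $W^\circ$ solves \eqref{eq:rbm}. By Lemma~\ref{lem:unique}, for almost every path all subsequential limits $W^\circ$ equal the same solution $W^*$. Thus $\hat W\to W^*$ and, by \eqref{eq:claim}, $\hat X\to\Delta_K(W^*)$, locally uniformly and almost surely.\qed

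\section{Steady State and Dynamic Policies}\label{app:more}

\subsection{Proof of Theorem~\ref{thm:steady}}
Start the $r$th system with an arrival that finds it empty. For a process $F$, write $\overline\E F=\limsup_{t\to\infty}t^{-1}\E\int_0^tF(s)\,ds$. In Steps 1--3, $C$ is deterministic and does not depend on $a$, $L$ or (large) $r$.

\medskip\noindent\textbf{Step 1: Work in service.}
A job in service is served at rate at least $1/(Cr)$. So job $i$ contributes at most $Cr((v_i-a)^+)^2$ to the time integral of $\inn{(\chi-a)^+}{\cZ}$. Therefore
\begin{equation}\label{eq:service}
\overline\E\inn{(\chi-a)^+}{\cZ}\le Cr\,\E\big[((v_1-a)^+)^2\big],\qquad a\ge0 .
\end{equation}

\medskip\noindent\textbf{Step 2: Total work.}
Let $R$ be the time until the next arrival, and put $U=W-\lambda mR$. Define $f\ge0$ by $f(0)=0$ and $f'(u)=1\wedge(u^+/(rL))$. We have $f'(U)=0$ when the system is empty. So between arrivals, $f(U)$ has derivative $-r^{-1}\theta^{(r)}(Z/r)f'(U)$.

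At an arrival, $U$ jumps by $v-\lambda mA$, where $v$ is the new size and $A$ is the next interarrival time. This jump is independent of the past, with mean zero and finite variance. It therefore raises $f(U)$ by at most $C/(rL)$ in expectation. Since $f\ge0$, we obtain $\overline\E[\theta^{(r)}(Z/r)f'(U)]\le C/L$.

When $Z<rK$ the buffer is empty, so $f'(U)\le\inn{\chi}{\cZ}/(rL)$. Thus at all times
\[
\theta^{(r)}(K)f'(U)\le\theta^{(r)}(Z/r)f'(U)+C\inn{\chi}{\cZ}/(rL).
\]
By \eqref{eq:service} and $\theta(K)>0$, it follows that $\overline\E f'(U)\le C/L$. Also $\overline\E R\le C$, because $A$ has finite variance. Hence
\begin{equation}\label{eq:tight}
\overline\E\,1_{\{W>2rL\ \text{or}\ \lambda mR>rL\}}\le C/L .
\end{equation}

\medskip\noindent\textbf{Step 3: Existence.}
Since $\nu$ is not degenerate, for some $\delta>0$ the event $\{v\le m-2\delta,\ 1/\lambda\le A\le1/\delta\}$ has positive probability. For large $r$ the speed is at least $\lambda(m-\delta)$. Each such event then lowers the workload found by the next arrival by at least $\delta$, or to zero.

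Fix $r$, and fix $L$ so that the bound in \eqref{eq:tight} is less than $1$. From any state with $W\le2rL$ and $\lambda mR\le rL$, a regeneration occurs within a fixed time with probability bounded below. By \eqref{eq:tight}, the expected number of regenerations grows linearly in time. The elementary renewal theorem shows that the cycles have finite mean.

\medskip\noindent\textbf{Step 4: Convergence.}
Run each system in its stationary version, so that \eqref{eq:service} and \eqref{eq:tight} bound expectations at time $0$. The input is a stationary renewal process with i.i.d.\ marks $(v_i)_{i\in\mathbb Z}$. By \eqref{eq:tight}, $\hat W(0)$ is tight, and by the law of large numbers so is $\hat Q(0)$. Hence $(\hat\cQ(0),\hat\cZ(0),\hat W(0))$ converges in law along a subsequence. The future input depends on the past only through $R(0)$, whose law does not depend on $r$. So (A2) holds, and $M$ is independent of the limit $w^*$ of $\hat W(0)$.

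Appendix~\ref{app:main} used the collapsed form of the initial state only for \eqref{eq:initial}. If $t>0$, then $u_r\ge\sqrt r$ eventually, because $\tau_r$ is $O(1/r)$-Lipschitz. By \eqref{eq:service} with $a=\sqrt r$, we may assume along a further subsequence that $\inn{(\chi-\sqrt r)^+}{\hat\cZ(0)}\to0$ almost surely. Both sides of \eqref{eq:initial} then tend to zero. So \eqref{eq:claim} holds for all $t>0$, which suffices to pass to the limit in \eqref{eq:work}. Thus $\hat W$ converges to a stationary solution $W^*$ of \eqref{eq:rbm}, jointly with $\hat X(1)\Rightarrow\Delta_K(W^*(1))$.

It remains to identify the law $\pi$ of $W^*(1)$. Let $g\in C_c^1[0,\infty)$ with $g(0)=0$. It\^o's formula for a primitive of $g$ gives $\int(\frac{\sigma^2}{2}g'+bg)\,d\pi=0$, that is, $\int(gp)'p^{-1}\,d\pi=0$. The functions $(gp)'$ are exactly the continuous functions of compact support in $[0,\infty)$ with integral zero. Hence $p^{-1}d\pi$ is a multiple of Lebesgue measure.\qed

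\subsection{Proof of Theorem~\ref{thm:dynamic}}
Up to the end of Step~2, Appendix~\ref{app:main} uses only four properties of the policy: jobs enter service in order, none is preempted, the server works whenever jobs are present, and $\hat Z$ is bounded. All four still hold. Step~3 goes through with $K=k(W^\circ(t))$ once we show that
\[
\hat Z(t_r)-\hat X(t_r)\wedge K\to0\quad\text{whenever }t_r\to t .
\]
The admission rule gives $\hat X\wedge k(\hat W)\le\hat Z\le\hat X$, so it suffices to prove $\limsup\hat Z(t_r)\le K$. Let $t_r'=\tau_r(S_r(t_r)-\sqrt r)$, which also tends to $t$. There are three cases.
\begin{enumerate}
\item A job is admitted during $(t_r',t_r]$. At the last such time $\hat Z\le k(\hat W)+1/r=K+o(1)$, and $\hat Z$ does not increase from then until $t_r$.
\item None is admitted, and $t_r'=0$. If this happens infinitely often, then $t=0$, and $\hat Z(t_r)\le\hat Z(0)\le K+o(1)$ by (A4).
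\item None is admitted, and $t_r'>0$. Every job in service at $t_r$ has then received $\sqrt r$ units of work since $t_r'$. So $\hat Z(t_r)\le\hat W(t_r')/\sqrt r\to0$.
\end{enumerate}
Hence $\hat X(t_r)\to\Delta_k(W^\circ(t))$ and $\hat Z(t_r)\to\Delta_k(W^\circ(t))\wedge k(W^\circ(t))$. The new drift $b$ is bounded and continuous, so the proof concludes as for Theorem~\ref{thm:main}.\qed

\end{document}
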